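\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title[A short convergence proof for RBKVS]
{Randomized block Kaczmarz with volume sampling: A short convergence proof by rank-one updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xiang, Xie and Zhang bounded the mean-square error of the randomized block Kaczmarz method with volume sampling on an arbitrary linear system. Their proof diagonalizes the expected projection by means of an identity for sums of adjugate matrices. We obtain the same bound, with the same constants and hypotheses, without computing this matrix. Each of the two terms in the error is controlled by a rank-one update of $AA^\top$. The first update lowers the rank and raises no eigenvalue, which gives the convergence factor. The second replaces a zero eigenvalue by the squared norm of the least-squares residual, which gives the additive term. The proof relies on three textbook facts about determinants and eigenvalues.
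\end{abstract}

\maketitle

\section{Introduction}

The Kaczmarz method \cite{Kac37} approaches a linear system
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
by enforcing one equation at a time. Strohmer and Vershynin \cite{SV09} obtained a linear rate by drawing the equations at random. The randomized block Kaczmarz (RBK) method enforces a set $\cS_k\subseteq[m]:=\{1,\ldots,m\}$ of equations at once:
\begin{equation}\label{rbk}
x^{k+1}=x^k-A_{\cS_k}^\dagger(A_{\cS_k}x^k-b_{\cS_k}).
\end{equation}
Here a subscript $\cS$ selects the rows indexed by $\cS$, and $\dagger$ is the Moore--Penrose pseudoinverse.

The rate proved for \eqref{rbk} by Needell and Tropp \cite{NT14} depends on a paving of the rows of $A$. Xiang, Xie and Zhang \cite{XXZ25} instead draw a block $\cS$ of size $s$ with probability proportional to $\det(A_\cS A_\cS^\top)$, and call the resulting method RBKVS. Their main theorem \cite[Theorem 3.1]{XXZ25} says that the mean-square error contracts at every step by the factor
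\[
1-\frac{\sigma_{\min}^2(A)}{\sigma_s^2(A)+\cdots+\sigma_{\min}^2(A)},
\]
up to an explicit multiple of the squared least-squares residual, where $\sigma_1(A)\ge\cdots\ge\sigma_{\min}(A)$ are the nonzero singular values. The system may be inconsistent and $A$ may be rank-deficient. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Our contributions}

\begin{itemize}
\item[1.] We prove \cite[Theorem 3.1]{XXZ25} in full (Theorem \ref{main}) by applying one scalar inequality twice. The main observation is that projecting the rows of $A$ orthogonally to the current error lowers the rank and increases no singular value. This bounds the contraction for every direction of the error at once.
\item[2.] Blocks with dependent rows need no analysis of their own. They contribute nonnegative minors, and both applications need only an upper bound. The entire proof consists of Lemma \ref{rankone}, the appendix and the usual recursion in Section \ref{sec-ms}.
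\item[3.] The same update yields the bounds of \cite{XXZ25} on the expected iterates, with and without momentum (Theorems \ref{mean} and \ref{momentum}). These are not used for the main theorem.
\end{itemize}

\subsection{Related work}

The proof in \cite{XXZ25} has four ingredients besides the recursion. The first is the identity of Rodomanov and Kropotov \cite[Lemma 3.3]{RK20} that diagonalizes the sum of the zero-padded adjugates of all $s\times s$ principal submatrices of a symmetric matrix $B$. It is proved there by repeatedly differentiating $t\mapsto\operatorname{Adj}(B-tI)$. The second is a lemma on adjugates of singular Gram matrices. The third is a formula for $\E[A_\cS^\dagger A_\cS]$, with a companion matrix inequality for the residual. The fourth is a lower bound on each nonzero eigenvalue of $\E[A_\cS^\dagger A_\cS]$. We use none of the first three. From the fourth we retain a single case, inequality \eqref{tail} below, which comes from the proof of \cite[Lemma 3.5]{RK20} (see also \cite[Lemma 2.5]{XXZ25}) and which we reprove. Derezi\'nski and Yang \cite{DY24} also start from the adjugate identity, and use majorization to obtain sharper rates for larger blocks.

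For determinantal sampling with a random block size, closed formulas for the expected pseudoinverse and the expected projection are due to Mutn\'y, Derezi\'nski and Krause \cite{MDK20} and to Derezi\'nski, Khanna and Mahoney \cite{DKM20}. Comparing coefficients in these formulas is another route to the fixed-size case. It still passes through the whole expected matrix, whose smallest nonzero eigenvalue must then be located or estimated.

Computing an expectation as a ratio of sums of minors is as old as volume sampling itself \cite{DRVW06}, and we claim no novelty for this device, which underlies Lemma \ref{rankone}. The closest calculation to ours is that of Deshpande and Rademacher \cite[Section 4]{DR10}. They project the rows of $A$ orthogonally to a chosen row, and compute marginal probabilities from sums of minors and the matrix determinant lemma. We project orthogonally to the error instead, and bound the resulting sum by eigenvalue monotonicity rather than evaluating it. We have not seen this step in earlier analyses of RBK. Finally, the orthogonal splitting of the error is that of \cite{NT14,XXZ25}, and the treatment of the momentum recurrence follows \cite{LR20,XXZ25}.

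\subsection{Organization}

Section 2 fixes notation and states two lemmas. Section 3 derives the convergence of RBKVS, Section 4 treats momentum, and Section 5 concludes. The key lemma is proved in the appendix.

\section{Basic definitions and preliminaries}

\subsection{Basic definitions}

Throughout, $d:=\rank(A)$ and $1\le s\le d$. The vector $\lambda\in\R^m$ lists the eigenvalues of $AA^\top$ in nonincreasing order, so $\lambda_i=\sigma_i^2(A)$ for $i\le d$ and $\lambda_i=0$ for $i>d$. We write $P_\cS:=A_\cS^\dagger A_\cS$ for the orthogonal projection onto $\Range(A_\cS^\top)=\Range(A_\cS^\dagger)$. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite.

For a vector $\xi$, let $\xi_{-i}$ be $\xi$ with its $i$-th entry deleted, and let
$e_\ell(\xi):=\sum_{i_1<\cdots<i_\ell}\xi_{i_1}\cdots\xi_{i_\ell}$.
By convention $e_0=1$, and an empty sum is zero. Each $e_\ell$ is nondecreasing in every entry on nonnegative vectors, and
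\begin{equation}\label{split}
e_s(\xi)=e_s(\xi_{-i})+\xi_i\,e_{s-1}(\xi_{-i}).
\end{equation}
We set
\[
\rho_{A,s}:=\frac{\lambda_d}{\lambda_s+\cdots+\lambda_d}\in(0,1].
\]

\begin{definition}[Volume sampling \cite{DRVW06}]
We write $\cS\sim\Vol_s(AA^\top)$ for a random $s$-element subset of $[m]$ whose probabilities are proportional to $\det(A_\cS A_\cS^\top)$.
\end{definition}

The main theorem uses the following standard facts \cite[Sections 1.2, 0.8.5 and 4.3]{HJ13}.
\begin{itemize}
\item[(F1)] The $s\times s$ principal minors of a symmetric matrix with eigenvalue vector $\mu$ sum to $e_s(\mu)$.
\item[(F2)] If $G$ is invertible, then $\det(G+tvv^\top)=\det(G)(1+t\,v^\top G^{-1}v)$.
\item[(F3)] If $M\preceq N$, then the $i$-th largest eigenvalue of $M$ is at most that of $N$, for every $i$.
\end{itemize}
By (F1), the normalizing constant of $\Vol_s(AA^\top)$ is $e_s(\lambda)>0$.

\subsection{Some useful lemmas}

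The key lemma has one part for each term of the error.

\begin{lemma}\label{key}
Let $\cS\sim\Vol_s(AA^\top)$.
\begin{itemize}
\item[(i)] If $z\in\Range(A^\top)$, then
$\E[\|(I-P_\cS)z\|_2^2]\le(1-\rho_{A,s})\|z\|_2^2$.
\item[(ii)] If $A^\top y=0$, then
$\E[\|A_\cS^\dagger y_\cS\|_2^2]\le\dfrac{e_{s-1}(\lambda_{-m})}{e_s(\lambda)}\|y\|_2^2$.
\end{itemize}
\end{lemma}

In the appendix we obtain these parts from the cases $t=-1$ and $t=1$ of the next inequality.

\begin{lemma}\label{rankone}
Let $y\in\R^m$ and $t\in\R$ be such that $M:=AA^\top+tyy^\top$ is positive semidefinite, and let $\mu$ be the vector of eigenvalues of $M$. Then, for $\cS\sim\Vol_s(AA^\top)$,
\[
1+t\,\E[\|A_\cS^\dagger y_\cS\|_2^2]\le\frac{e_s(\mu)}{e_s(\lambda)}.
\]
\end{lemma}

\begin{proof}
For a block $\cS$ of positive probability, $G:=A_\cS A_\cS^\top$ is invertible and $A_\cS^\dagger=A_\cS^\top G^{-1}$. Hence $\|A_\cS^\dagger y_\cS\|_2^2=y_\cS^\top G^{-1}y_\cS$, and (F2) gives
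\[
\det(A_\cS A_\cS^\top)\bigl(1+t\|A_\cS^\dagger y_\cS\|_2^2\bigr)=\det(A_\cS A_\cS^\top+t\,y_\cS y_\cS^\top).
\]
The right side is the principal minor of $M$ indexed by $\cS$. Sum over these blocks. The omitted minors of $M$ are nonnegative, so the sum is at most $e_s(\mu)$ by (F1). Now divide by $e_s(\lambda)$.
\end{proof}

\section{Randomized block Kaczmarz with volume sampling}

The RBKVS method \cite[Algorithm 1]{XXZ25} is the iteration \eqref{rbk} with independent blocks $\cS_k\sim\Vol_s(AA^\top)$. Given a starting point $x^0\in\R^n$, put
\[
x_*^0:=A^\dagger b+(I-A^\dagger A)x^0,\qquad r^*:=Ax_*^0-b,\qquad z^k:=x^k-x_*^0.
\]
Thus $x_*^0$ is the least-squares solution nearest to $x^0$. Since $r^*=(AA^\dagger-I)b$, we have $A^\top r^*=0$.

\subsection{The expected norm of the error}\label{sec-ms}

\begin{theorem}[{\cite[Theorem 3.1]{XXZ25}}]\label{main}
For every system \eqref{system}, every $x^0\in\R^n$ and every $k\ge0$, the RBKVS iterates satisfy
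\[
\E[\|x^k-x_*^0\|_2^2]\le(1-\rho_{A,s})^k\|x^0-x_*^0\|_2^2+\frac{e_{s-1}(\lambda_{-m})}{e_s(\lambda)\,\rho_{A,s}}\|r^*\|_2^2.
\]
\end{theorem}

\begin{proof}
Substituting $b=Ax_*^0-r^*$ into \eqref{rbk} gives
\begin{equation}\label{step}
z^{k+1}=(I-P_{\cS_k})z^k-A_{\cS_k}^\dagger r^*_{\cS_k}.
\end{equation}
The vector $z^0=A^\dagger(Ax^0-b)$ and all increments $z^{k+1}-z^k$ lie in $\Range(A^\top)$, so every $z^k$ does. The second term of \eqref{step} lies in $\Range(A_{\cS_k}^\top)$, and the first is orthogonal to this space. Since $\cS_k$ is independent of $z^k$, Lemma \ref{key} yields
\begin{align*}
\E[\|z^{k+1}\|_2^2]
&=\E[\|(I-P_{\cS_k})z^k\|_2^2]+\E[\|A_{\cS_k}^\dagger r^*_{\cS_k}\|_2^2]\\
&\le(1-\rho_{A,s})\,\E[\|z^k\|_2^2]+\frac{e_{s-1}(\lambda_{-m})}{e_s(\lambda)}\|r^*\|_2^2.
\end{align*}
Iterate this inequality and use $\sum_{j=0}^{k-1}(1-\rho_{A,s})^j\le1/\rho_{A,s}$.
\end{proof}

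\begin{remark}
By \eqref{contract} and \eqref{tail} in the appendix, Lemma \ref{key}(i), and hence Theorem \ref{main}, also hold with $\rho_{A,s}$ replaced by
$\lambda_d\,e_{s-1}(\lambda_{-d})/e_s(\lambda)\in[\rho_{A,s},1]$.
This sharper constant is implicit in the exact formula of \cite[Lemma 2.2]{XXZ25}, where it appears as an eigenvalue of $\E[P_\cS]$. So avoiding that formula costs nothing in the contraction factor.
\end{remark}

\subsection{The norm of the expected error}

Let $W:=\E[P_\cS]$. This matrix is symmetric and maps $\Range(A^\top)$ into itself, and
\begin{equation}\label{quad}
z^\top Wz=\|z\|_2^2-\E[\|(I-P_\cS)z\|_2^2].
\end{equation}
By Lemma \ref{key}(i), its eigenvalues on $\Range(A^\top)$ lie in $[\rho_{A,s},1]$.

\begin{theorem}[{\cite[Theorem 3.2]{XXZ25}}]\label{mean}
If \eqref{system} is consistent, the RBKVS iterates satisfy
\[
\|\E[x^k-x_*^0]\|_2^2\le(1-\rho_{A,s})^{2k}\|x^0-x_*^0\|_2^2.
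\]
\end{theorem}

\begin{proof}
Here $r^*=0$, so \eqref{step} gives $\E[z^k]=(I-W)^kz^0$. On $\Range(A^\top)$, which contains $z^0$, the norm of $I-W$ is at most $1-\rho_{A,s}$.
\end{proof}

\section{Acceleration by heavy ball momentum}

The momentum variant \cite[Algorithm 2]{XXZ25} starts from $x^1=x^0$ and, for $k\ge1$, takes the step
\begin{equation}\label{mrbk}
x^{k+1}=x^k-\omega A_{\cS_k}^\dagger(A_{\cS_k}x^k-b_{\cS_k})+\beta(x^k-x^{k-1})
\end{equation}
with independent $\cS_k\sim\Vol_s(AA^\top)$. Its analysis also requires an upper bound on $W$. Put $L:=\lambda_1e_{s-1}(\lambda_{-m})/e_s(\lambda)$.

\begin{theorem}[{\cite[Theorem 4.4]{XXZ25}}]\label{momentum}
Let \eqref{system} be consistent, $0<\omega\le1/L$ and $(1-\sqrt{\omega\rho_{A,s}})^2<\beta<1$. Then the iterates \eqref{mrbk} satisfy $\|\E[x^k-x_*^0]\|_2^2\le c\,\beta^k$ for some $c>0$ independent of $k$.
\end{theorem}

The required bound comes from the update with $t=-1$.

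\begin{lemma}\label{upper}
The eigenvalues of $W$ on $\Range(A^\top)$ are at most $L$.
\end{lemma}

\begin{proof}
For a unit vector $z$, apply Lemma \ref{rankone} with $y=Az$ and $t=-1$, so that $M=A(I-zz^\top)A^\top$. Equality holds, because the omitted minors $\det(A_\cS(I-zz^\top)A_\cS^\top)$ have $\rank(A_\cS)<s$ and therefore vanish. Order $\mu$ nonincreasingly. Interlacing for a rank-one update \cite[Section 4.3]{HJ13} gives $\mu_i\ge\lambda_{i+1}$ for $i<m$, so $e_s(\mu)\ge e_s(\lambda_{-1})$. By \eqref{quad} and \eqref{split},
\[
z^\top Wz=1-\frac{e_s(\mu)}{e_s(\lambda)}\le\frac{\lambda_1e_{s-1}(\lambda_{-1})}{e_s(\lambda)}\le L,
\]
where the last step uses $\lambda_{-1}\le\lambda_{-m}$ entrywise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{momentum}]
The errors $z^k=x^k-x_*^0$ lie in $\Range(A^\top)$. Choose an orthonormal basis of this space consisting of eigenvectors of $W$. By \eqref{mrbk}, the coordinate $u_k$ of $\E[z^k]$ along a basis vector with eigenvalue $\theta\in[\rho_{A,s},L]$ satisfies
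\[
u_{k+1}=a\,u_k-\beta\,u_{k-1},\qquad a:=1+\beta-\omega\theta.
\]
The hypotheses give $(1-\sqrt\beta)^2<\omega\rho_{A,s}\le\omega\theta\le1$, and hence $0<a<2\sqrt\beta$. The roots of $X^2-aX+\beta$ are therefore distinct complex conjugates of modulus $\sqrt\beta$. It follows that $u_k^2=O(\beta^k)$, and we sum over the $d$ coordinates.
\end{proof}

\begin{remark}
The mean-square analysis of \eqref{mrbk} in \cite[Section 4.1]{XXZ25} uses volume sampling only through the bounds $\rho_{A,s}\le\theta\le L$ on these eigenvalues. We do not revisit the rest of that analysis.
\end{remark}

\section{Concluding remarks}

The convergence theorem for RBKVS follows from comparing the eigenvalues of $AA^\top$ with those of two rank-one updates, one built from the current error and one from the least-squares residual. Neither comparison requires a formula for the expected projection. The argument does use that the probabilities are exactly proportional to principal minors. It would be interesting to have an equally direct proof for the cheaper sampling scheme of \cite{DY24}.

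\section{Appendix. Proof of the key lemma}

\begin{proof}[Proof of Lemma \ref{key}(i)]
We may assume $\|z\|_2=1$. Take $y=Az$ and $t=-1$ in Lemma \ref{rankone}. Then $A_\cS^\dagger y_\cS=P_\cS z$, and
\[
M=A(I-zz^\top)A^\top\qquad\text{satisfies}\qquad 0\preceq M\preceq AA^\top.
\]
Write $z=A^\top w$. The matrix $M$ annihilates the kernel of $A^\top$, and also $w$, which is not in that kernel. Hence $\rank(M)<d$. With $\mu$ in nonincreasing order, we thus have $\mu_d=0$, and $0\le\mu_i\le\lambda_i$ for all $i$ by (F3). Consequently $e_s(\mu)\le e_s(\lambda_{-d})$, and Lemma \ref{rankone} and \eqref{split} give
\begin{equation}\label{contract}
\begin{aligned}
\E[\|(I-P_\cS)z\|_2^2]&=1-\E[\|P_\cS z\|_2^2]\\
&\le\frac{e_s(\lambda_{-d})}{e_s(\lambda)}
=1-\frac{\lambda_d\,e_{s-1}(\lambda_{-d})}{e_s(\lambda)}.
\end{aligned}
\end{equation}
In each nonzero term of $e_s(\lambda)$, the largest index lies in $\{s,\ldots,d\}$ and the other $s-1$ indices are less than $d$. Therefore
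\begin{equation}\label{tail}
e_s(\lambda)\le(\lambda_s+\cdots+\lambda_d)\,e_{s-1}(\lambda_{-d}),
\end{equation}
so the right side of \eqref{contract} is at most $1-\rho_{A,s}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}(ii)]
We may assume $y\ne0$. Since $AA^\top y=0$, we have $\lambda_m=0$. Adding $yy^\top$ to $AA^\top$ changes the eigenvalue of $y$ from $0$ to $\|y\|_2^2$, and changes nothing on the orthogonal complement of $y$. So $M=AA^\top+yy^\top$ has eigenvalues $\mu=(\lambda_1,\ldots,\lambda_{m-1},\|y\|_2^2)$, and by \eqref{split},
\[
e_s(\mu)=e_s(\lambda)+\|y\|_2^2\,e_{s-1}(\lambda_{-m}).
\]
The claim is now Lemma \ref{rankone} with $t=1$.
\end{proof}

\end{document}
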